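# Stochastic Policy Gating in Finite Populations: a Sharp Worst-Case Threshold for Convex Free Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax gating dynamics minimize a convex free energy at a rate that depends on neither the task nor the temperature. A neural circuit, however, stores its weights in finitely many noisy units. We determine how many units are needed for this rate to survive, for a fixed task and in the worst case over convex objectives. We study GatePop, a population of $N$ units that each select a primitive and resample it through a softmax. Let $\kappa$ be the curvature of the objective divided by the temperature. The law of the population approaches the Gibbs law in relative entropy at the deterministic rate, up to a residual of order $\kappa^2/N$, for any number of primitives. For reversible updates and $N$ above a constant multiple of $\kappa$, the worst-case relaxation time, in units of the single-unit time constant, is $\exp(\Theta(\kappa^2/N))$ when $\kappa^2/N$ is large and tends to one as $\kappa^2/N\to0$. The slow examples are convex objectives tuned to the population size. The upper bounds follow from one inequality, in which a convex interaction enters only through the effect of each unit on itself. The same inequality applies to continuous units. If their one-unit conditional laws have logarithmic Sobolev constant $r$, then, under growth and moment conditions, a convex mean-field energy of mixed curvature $M<rN$ has constant at least $r-M/N$ in every dimension.

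## Introduction

An agent with several skills must decide how much of each to use. Rossi, Centorrino, Bullo and Russo [1] derive this gating decision from an optimization problem, GateFrame, in which the weights of a mixture of primitives minimize a convex free energy. They solve it with a softmax flow, GateFlow, whose rate is independent of task and temperature. The weights in that model are noiseless real numbers. In a neural population they would be fractions of active cells, and each cell would switch at random [2]. The circuit is then a Markov chain, and convergence means that the whole population forgets its initial state.

In game theory this chain is known as logit learning [3]. It follows the deterministic flow when the population grows and everything else is fixed [4], but that limit does not say how large the population must be. In statistical physics and sampling the chain is known as Glauber dynamics. General criteria for fast mixing require a weak total interaction [5, 6], so they fail at the low temperatures where gating is selective. Strong interactions have been treated under additional structure. Mikulincer and Sohn [7] handle a convex quadratic energy of rank one, and criteria for antiferromagnetic pair interactions appear in [8, 9]. The gating objective is not quadratic, and its rank can grow with the number of primitives.

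In machine learning, general convex energies have been studied for particles driven by diffusions [10, 11, 12]. Wang [11] proves a Poincaré inequality with constant $r-M/N$, where $r$ is the constant of one particle and $M$ measures the interaction. His logarithmic Sobolev constant deteriorates with the dimension and does not tend to $r$, and he leaves open whether these losses can be avoided. The bound of Chewi, Nitanda and Zhang [12] loses a factor exponential in the interaction strength. The classical criteria of Otto and Reznikoff [13] and of Marton [14] bound the interaction from both sides, and so do not exploit its convexity.

We develop a theory that covers discrete and continuous units and uses only convexity and the effect of a unit on itself. It has three parts. First, a finite softmax population inherits the rate of GateFlow up to an explicit residual. Second, a population of order $\kappa^2$, where $\kappa$ is curvature over temperature, is sufficient for fast forgetting and, in the worst case over convex objectives, necessary. Third, for continuous units, Wang's constant $r-M/N$ is also a logarithmic Sobolev constant, provided the one-unit conditional laws satisfy that inequality with constant $r$.

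## GatePop Set-up

We fix the task and the state of the environment. There are $n\ge2$ primitives, with weights $w$ in the simplex $\Delta_n$. The gating problem is

$$\min_{w\in\Delta_n}J(w),\qquad J(w)=F(w)-\varepsilon H(w),\tag{1}$$

where $H$ is the entropy and $\varepsilon>0$ is the temperature. In GateFrame the primitives $\pi^\alpha$ are laws over actions $u$, and

$$F(w)=\int p_w(u)\,\big(\ln p_w(u)+c(u)\big)\,du,\qquad p_w=\sum_\alpha w_\alpha\pi^\alpha,\tag{2}$$

where the cost $c$ encodes the task and has finite mean under each primitive. GateFlow is

$$\tau\dot w=-w+\operatorname{softmax}\big(-\varepsilon^{-1}\nabla F(w)\big).\tag{3}$$

Along it, $J-\min J$ decays at rate at least $1/\tau$ (see Methods). Like the general theory in [1], we allow any smooth convex objective.

**Assumption 1.** *$F$ is convex on $\Delta_n$ and continuously differentiable near it. Whenever $w$ and $w'=w+s(e_\beta-e_\alpha)$ both lie in $\Delta_n$,*

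$$F(w')-F(w)-\nabla F(w)^\top(w'-w)\le Ls^2.\tag{4}$$

This holds if $F$ is convex and $\nabla F$ is $L$-Lipschitz. For GateFrame with $0<\pi_{\min}\le\pi^\alpha\le\pi_{\max}$, as assumed in [1], it holds with $L=2\pi_{\max}/\pi_{\min}$ for every task and every $n$. We set $\kappa=L/\varepsilon$.

GatePop has $N$ units. Unit $i$ selects a primitive $x_i\in\{1,\dots,n\}$, and the population represents the weights $w(x)=N^{-1}\sum_ie_{x_i}$. Its energy and Gibbs law are

$$V(x)=\frac N\varepsilon F(w(x)),\qquad \mu(x)=\frac{e^{-V(x)}}Z.\tag{5}$$

Write $x^{i\to\beta}$ for $x$ with $x_i$ replaced by $\beta$. Each unit carries an independent Poisson clock of rate $1/\tau$. When its clock rings, it draws a new primitive by one of two rules.

- **Gradient rule.** It draws from $\operatorname{softmax}(-\varepsilon^{-1}\nabla F(w(x)))$. The drift of $w(x)$ is then exactly the vector field (3).
- **Heat-bath rule.** It draws $\beta$ with probability proportional to $e^{-V(x^{i\to\beta})}$. The chain is then reversible with respect to $\mu$.

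The logits of the two rules differ by at most $\kappa/N$. We write $\rho_t$ for the law of the population at time $t$ and $D(\cdot\|\cdot)$ for relative entropy. The *relaxation time* of the heat-bath chain is the inverse of its spectral gap. The symbols $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

## Results

### GatePop Inherits the Rate of GateFlow

Let $K=N\big(\ln n+\varepsilon^{-1}(\max_{\Delta_n}F-\min_{\Delta_n}F)\big)$, which bounds $D(\rho\|\mu)$ for every law $\rho$.

**Theorem 1.** *Let Assumption 1 hold, and use either rule. For every $N$ and every initial law,*

$$\sqrt{D(\rho_t\|\mu)}\le e^{-t/(2\tau)}\sqrt{D(\rho_0\|\mu)}+\frac\kappa{\sqrt{2N}},\tag{6}$$

*and the mean weights $\bar w_t=\mathbb E_{\rho_t}w(x)$ satisfy*

$$J(\bar w_t)-\min J\le\frac{2\varepsilon K}N\,e^{-t/\tau}+\frac LN\Big(1+\frac\kappa N\Big).\tag{7}$$

*If $N\ge16\kappa^2$, then for every integer $j\ge1$ the laws started from any two configurations are within $2^{-j}$ in total variation at time $j\tau\ln(32K)$.*

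Eq. (6) concerns the joint law of all the units. Its residual does not depend on the number of primitives. Once $N\ge16\kappa^2$, the task, the library and the temperature affect the forgetting time only through a logarithm.

### A Population of Order $\kappa^2$ Is Sufficient and, in the Worst Case, Necessary

For the heat-bath rule the residual can be removed.

**Theorem 2.** *Let Assumption 1 hold, use the heat-bath rule, and let $N\ge C\kappa$. Put*

$$A=\exp\Big(C\big[(\kappa^2/N)^{1/8}+\kappa^2/N\big]\Big).$$

*Then $D(\rho_t\|\mu)\le e^{-t/(A\tau)}D(\rho_0\|\mu)$, and the relaxation time is at most $A\tau$.*

The exponent $\kappa^2/N$ cannot be improved.

**Theorem 3.** *Let $L,\varepsilon>0$ and $N$ satisfy $\kappa\le N\le\kappa^2/C$.*

1. *There is a convex $F$ with $L$-Lipschitz gradient, on $n=2\lceil\kappa\rceil$ primitives, for which the heat-bath rule has relaxation time at least $\tau e^{c_0\kappa^2/N}$.*
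2. *There is an $F$ satisfying Assumption 1, on $n=16N$ primitives, for which the gradient rule keeps the laws from two initial configurations at total variation distance at least $0.9$ up to time $\tau e^{c_0\kappa^2/N}$.*

Thus the worst-case relaxation time is $\tau\exp(\Theta(\kappa^2/N))$ for $C\kappa\le N\le\kappa^2/C$. It tends to $\tau$, its value for independent units, as $\kappa^2/N\to0$. The objectives in Theorem 3 depend on $N$ and are not claimed to have the form (2).

Accuracy and forgetting therefore have different thresholds. By (7), the mean weights become optimal up to $o(\varepsilon)$ as soon as $N\gg\kappa$. For $\kappa\ll N\ll\kappa^2$, the population can be accurate in this sense and still remember its initial state for an exponentially long time.

### Only the Effect of a Unit on Itself Matters

Theorems 1 and 2 come from a property of $V$ that needs no mean-field structure. Let $V$ be defined on a product space $\mathcal X^N$, and let $\mu\propto e^{-V}$. We say that $V$ has *self-interaction* $\omega$ if, for all $x$ and $y$,

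$$V(y)-V(x)\ \ge\ \sum_{i=1}^N\Big[V(x^{i\to y_i})-V(x)-\omega(x_i,y_i)\Big].\tag{8}$$

In words, changing several units costs at least the sum of the separate changes, less a correction for each unit. No upper bound on the joint cost is required.

GatePop satisfies (8) with $\omega=(\kappa/N)\mathbf 1\{x_i\ne y_i\}$. Any convex $C^2$ function on $[0,1]^N$ with $\partial_i^2V\le2\delta$, restricted to the vertices, satisfies it with $\omega=\delta\mathbf 1\{x_i\neq y_i\}$. Define

$$\mathcal E(\rho)=\sum_{i=1}^N\mathbb E_{X\sim\rho}\,D\big(\rho(\cdot\mid X_{-i})\,\|\,\mu(\cdot\mid X_{-i})\big).$$

**Theorem 4 (Discrete units).** *Let $\mathcal X$ be finite, and let the real-valued function $V$ have self-interaction $\delta\mathbf 1\{x_i\ne y_i\}$. Then every law $\rho$ satisfies*

$$\sqrt{D(\rho\|\mu)}\le\sqrt{\mathcal E(\rho)}+\delta\sqrt{N/8}.\tag{9}$$

*If $\delta\le1/C$, then also $D(\rho\|\mu)\le\exp\big(C[(N\delta^2)^{1/8}+N\delta^2]\big)\,\mathcal E(\rho)$.*

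For continuous units there is no residual. A law $\nu$ satisfies LSI($r$) if $2r\,D(\rho\|\nu)\le\int|\nabla\ln(d\rho/d\nu)|^2\,d\rho$ for all $\rho$ whose density with respect to $\nu$ is $C^1$, bounded and bounded away from zero.

**Theorem 5 (Continuous units).** *Let $\mathcal X=\mathbb R^d$. Let $V$ be $C^1$ with $|V(x)|=O(1+|x|^2)$, and let $\mu$ be a probability law with finite second moment. Suppose that $V$ has self-interaction $\frac m2|x_i-y_i|^2$, and that every conditional law $\mu(\cdot\mid x_{-i})$ satisfies LSI($r$) with $r>m\ge0$. Then $\mu$ satisfies LSI($r-m$).*

*The self-interaction hypothesis holds with $m=M/N$ for $V(x)=N\mathcal F\big(N^{-1}\sum_i\delta_{x_i}\big)$, whenever $\mathcal F$ is convex along mixtures and has a continuous second variation with $\|\nabla_1\nabla_2\,\delta^2\mathcal F\|_{\rm op}\le M$.*

The constant $r-m$ is attained by Gaussian laws whose precision matrix has diagonal $r$ and smallest eigenvalue $r-m$. The constant $r-M/N$ has neither of the losses in [11]. Note that we impose LSI on the conditional laws, whereas [11] imposes a Poincaré inequality on them and LSI on their mean-field counterparts.

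## Discussion

We have quantified when the task-independent rate of softmax gating survives in a finite noisy population. Over convex objectives the controlling parameter is $\kappa^2/N$. At the threshold, the self-interaction $\kappa/N$ of a unit is of order $N^{-1/2}$, which is also the synaptic scaling of balanced networks [15]. Three questions remain.

**Can particular objectives use fewer units?** They can. For a rank-one quadratic energy on binary units, fast mixing persists for $\kappa\le N^{1-\epsilon}$ with any fixed $\epsilon>0$ [7]. Our upper bounds apply to GateFrame, but we do not determine the smallest population for the specific objective (2).

**What if the task changes during relaxation?** Our bounds restart whenever the task is switched and then held fixed. We do not prove forgetting under continuously varying tasks.

**What if the primitives are learned?** Let each unit carry the parameter $\theta\in\mathbb R^d$ of its own primitive, with $\pi_\theta\ge\pi_{\min}$ and $\|\pi_\theta-\pi_{\theta'}\|_{L^2}\le B|\theta-\theta'|$. The GateFrame energy, plus any prior on the parameters, then satisfies (8) with $m=2B^2/(\varepsilon N\pi_{\min})$. Under the other hypotheses of Theorem 5, Langevin learning of the whole library converges in relative entropy at rate $2(r-m)$. The one-unit constant $r$ may be very small at low temperature, and controlling it is a separate problem.

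## Methods

### Deriving the Rate of GateFlow

Let $w^*$ minimize $J$, and let $s$ be the softmax in (3). The vector $s$ minimizes $\nabla F(w)^\top v-\varepsilon H(v)$ over $v\in\Delta_n$. Using the concavity of $H$, then this minimality, then the convexity of $F$, we get

$$\tau\dot J\le\nabla F(w)^\top(s-w)-\varepsilon H(s)+\varepsilon H(w)\le\nabla F(w)^\top(w^*-w)-\varepsilon H(w^*)+\varepsilon H(w)\le J(w^*)-J(w).$$

This decay is known; see, for example, [16].

We do not use the Euclidean contraction claimed in [1]. Its proof assumes that the symmetrized product of two positive semidefinite matrices is positive semidefinite. This fails for $\operatorname{diag}(1,0)$ and the $2\times2$ all-ones matrix.

### Why GatePop Has Small Self-Interaction

Put $\delta=\kappa/N$. Convexity and (4) give

$$V(x^{i\to\beta})-V(x)=\varepsilon^{-1}\big(\partial_\beta F-\partial_{x_i}F\big)(w(x))+R_\beta,\qquad0\le R_\beta\le\delta\,\mathbf 1\{\beta\ne x_i\}.\tag{10}$$

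Convexity also gives $V(y)-V(x)\ge\varepsilon^{-1}\sum_i(\partial_{y_i}F-\partial_{x_i}F)(w(x))$. Together these two facts prove (8).

For the objective (2), the left side of (4) equals $D(p_{w'}\|p_w)$, and

$$D(p_{w'}\|p_w)\le s^2\int\frac{(\pi^\beta-\pi^\alpha)^2}{p_w}\,du\le2s^2\,\frac{\pi_{\max}}{\pi_{\min}}.$$

The first of these two inequalities also gives the value of $m$ stated in the Discussion.

### Deriving the Convergence Properties

We couple two laws one unit at a time. This is the Knothe–Rosenblatt construction, used by Marton for concentration [17] and by Gozlan, Roberto, Samson and Tetali for displacement convexity on graphs [18]. The closest use we know is by Ascolani, Lavenant and Zanella [19], for Gibbs samplers with log-concave targets in Euclidean space. Here the coupling is combined with (8) and data processing, which requires neither log-concavity nor a continuous state space.

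Proving an inequality with a residual and then removing the residual follows the plan of [10, 11], although our removal step is different. We pass to a Brascamp–Lieb inequality by the duality of [20], and deduce a variance bound from it. We then use the known passage from spectral to entropic independence [21, 22]. The estimate (7) adapts an argument of Nitanda [23].

---

# Supplementary Information

Section 1 collects notation and cited results. Section 2 states three lemmas, and Section 3 proves all the statements.

## 1 Background

The space $\mathcal X$ is either finite, with counting measure, or $\mathbb R^d$, with Lebesgue measure. We write $h$ for entropy and $I$ for mutual information, so that $D(\rho\|\mu)=\mathbb E_\rho V-h(\rho)+\ln Z$. The $i$-th marginal of $\rho$ is $\rho^{(i)}$.

In the finite case every law is called *admissible*. In the Euclidean case $V$ and $\mu$ satisfy the regularity, growth and moment conditions of Theorem 5, and a law is admissible if its second moment and entropy are finite.

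The cost $\omega$ is $\delta\mathbf 1\{x\ne y\}$ in the finite case and $\frac m2|x-y|^2$ in the Euclidean case. The associated optimal transport cost $\mathcal T$ is $\delta$ times total variation, or $\frac m2W_2^2$, respectively.

Besides the chain rule, joint convexity, data processing, Pinsker's inequality and the Gibbs variational principle, we use three results.

- **Optimal couplings** [24, Theorem 4.8 and Corollary 5.22]. Optimal couplings can be chosen measurably in the two marginals, and $\mathcal T$ is jointly convex under mixtures.
- **Otto–Villani theorem** [25; 24, Chapter 22]. If $\nu$ satisfies LSI($r$), then $W_2^2(\rho,\nu)\le\frac2rD(\rho\|\nu)$.
- **Convex interpolation** [26]. Finitely many triples $(\xi_j,g_j,v_j)$ are points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if, for all $j,k$,
$$v_k-v_j-g_j^\top(\xi_k-\xi_j)\ge\frac{|g_k-g_j|^2}{2\Lambda}.\tag{S1}$$

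## 2 Entropy Inequalities under Small Self-Interaction

The first lemma compares the free energies of two laws through one-unit quantities.

**Lemma 1 (Comparison).** *Let $V$ satisfy (8), and let $\rho,\sigma$ be admissible. There are $X\sim\rho$ and random laws $\sigma_1,\dots,\sigma_N$ on $\mathcal X$, with $\mathbb E\sigma_i=\sigma^{(i)}$, such that*

$$D(\rho\|\mu)-D(\sigma\|\mu)\le\sum_i\mathbb E\big[D(\rho_i\|\mu_i)-D(\sigma_i\|\mu_i)+\mathcal T(\rho_i,\sigma_i)\big],\tag{S2}$$

*where $\rho_i=\rho(\cdot\mid X_{-i})$ and $\mu_i=\mu(\cdot\mid X_{-i})$.*

Taking $\sigma=\mu$ yields (9) and Theorem 5. Taking $\rho=\mu$ yields the next lemma, in which norms and expectations refer to $\mu$.

**Lemma 2 (Products).** *In the setting of Theorem 4, let $b=N\delta^2/2$. For all $\theta>0$ and all functions $f_i\ge0$,*

$$\mathbb E\prod_if_i(X_i)\le e^{b/\theta}\prod_i\|f_i(X_i)\|_{1+\theta}.\tag{S3}$$

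The last lemma turns this into a bound with no residual.

**Lemma 3 (Variances).** *If a law on a finite product space satisfies (S3) with some $b>0$, then for all real functions $u_i$,*

$$\operatorname{Var}\Big(\sum_iu_i(X_i)\Big)\le\big(1+Cb^{1/8}+Cb\big)\sum_i\operatorname{Var}\big(u_i(X_i)\big).$$

## 3 Proving the Statements

### Proof of Lemma 1

*The coupling.* Draw $X\sim\rho$ and construct $Y_1,\dots,Y_N$ in order. At step $i$, take an optimal coupling of the conditional laws $\rho(X_i\in\cdot\mid X_{<i})$ and $\sigma(Y_i\in\cdot\mid Y_{<i})$. Using fresh randomness, draw $Y_i$ from this coupling conditioned on its first component being $X_i$.

Put $\mathcal P_i=(X_{<i},Y_{<i})$ and $\mathcal G_i=(X_{-i},Y_{<i})$. The vector $Y_{<i}$ is generated from $X_{<i}$ and independent randomness. Therefore:

- (a) Given $\mathcal P_i$, the pair $(X_i,Y_i)$ follows the chosen coupling. In particular, $Y\sim\sigma$.
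- (b) Given $\mathcal G_i$, the variable $X_i$ has law $\rho_i$.
- (c) Given $\mathcal P_i$ and $X_i$, the variable $Y_i$ is independent of $X_{>i}$.

Let $\sigma_i$ be the law of $Y_i$ given $\mathcal G_i$. Then $\mathbb E\sigma_i=\sigma^{(i)}$.

*The entropy terms.* By the chain rule and (a),

$$h(\sigma)-h(\rho)=\sum_i\big[h(Y_i\mid\mathcal P_i)-h(X_i\mid\mathcal P_i)\big].$$

By (c) and data processing, $I(Y_i;X_{>i}\mid\mathcal P_i)\le I(X_i;X_{>i}\mid\mathcal P_i)$. This rearranges to

$$h(Y_i\mid\mathcal P_i)-h(X_i\mid\mathcal P_i)\le h(Y_i\mid\mathcal G_i)-h(X_i\mid\mathcal G_i).\tag{S4}$$

*The energy terms.* The density $\mu_i(\beta)$ is proportional to $e^{-V(X^{i\to\beta})}$, with a normalizer that depends only on $X_{-i}$. So (b) gives

$$\mathbb E\big[V(X)-V(X^{i\to Y_i})\big]=\mathbb E\big[D(\rho_i\|\mu_i)-D(\sigma_i\|\mu_i)\big]+h(X_i\mid\mathcal G_i)-h(Y_i\mid\mathcal G_i).\tag{S5}$$

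By (8), $V(X)-V(Y)\le\sum_i[V(X)-V(X^{i\to Y_i})+\omega(X_i,Y_i)]$. Take expectations, add $h(\sigma)-h(\rho)$, and insert (S4) and (S5). The conditional entropies cancel, leaving

$$D(\rho\|\mu)-D(\sigma\|\mu)\le\sum_i\mathbb E\big[D(\rho_i\|\mu_i)-D(\sigma_i\|\mu_i)+\omega(X_i,Y_i)\big].$$

*The transport terms.* By (a) and the convexity of $\mathcal T$,

$$\mathbb E\,\omega(X_i,Y_i)=\mathbb E\,\mathcal T\big(\mathbb E[\rho_i\mid\mathcal P_i],\,\mathbb E[\sigma_i\mid\mathcal P_i]\big)\le\mathbb E\,\mathcal T(\rho_i,\sigma_i).$$

This proves (S2).

In the Euclidean case every term above is finite. The expectations of $V$ are finite by quadratic growth. Admissibility makes $h(X_i\mid\mathcal P_i)$, $h(X_i\mid\mathcal G_i)$ and $h(Y_i\mid\mathcal P_i)$ finite, and data processing then makes $h(Y_i\mid\mathcal G_i)$ finite. Finally, $\mathbb ED(\rho_i\|\mu_i)\le D(\rho\|\mu)<\infty$. ∎

### Proof of Eq. (9) and of Lemma 2

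Let $a=\delta\sqrt{N/8}$ and $\mathcal E'=\sum_i\mathbb ED(\sigma_i\|\mu_i)$. The triangle inequality and Pinsker's inequality give

$$\mathcal T(\rho_i,\sigma_i)\le\delta\sqrt{D(\rho_i\|\mu_i)/2}+\delta\sqrt{D(\sigma_i\|\mu_i)/2}.$$

By Cauchy–Schwarz, (S2) becomes

$$D(\rho\|\mu)-D(\sigma\|\mu)\le\mathcal E(\rho)+2a\sqrt{\mathcal E(\rho)}+2a\sqrt{\mathcal E'}-\mathcal E'.\tag{S6}$$

Take $\sigma=\mu$. Since $2a\sqrt{\mathcal E'}-\mathcal E'\le a^2$, we obtain $D(\rho\|\mu)\le(\sqrt{\mathcal E(\rho)}+a)^2$, which is (9).

Now take $\rho=\mu$. Then (S6) gives $\sqrt{\mathcal E'}\le\sqrt{D(\sigma\|\mu)}+2a$. Also $\mathbb E\mu_i=\mu^{(i)}$, so joint convexity gives $\mathcal E'\ge\sum_iD(\sigma^{(i)}\|\mu^{(i)})$. Since $b=4a^2$, we conclude that

$$\sum_iD(\sigma^{(i)}\|\mu^{(i)})\le(1+\theta)\big[D(\sigma\|\mu)+b/\theta\big].\tag{S7}$$

By continuity it suffices to prove (S3) for $f_i>0$. Choose $\sigma\propto\mu\prod_if_i$, so that

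$$\ln\mathbb E\prod_if_i=\sum_i\mathbb E_\sigma\ln f_i-D(\sigma\|\mu).$$

The variational principle gives $\mathbb E_\sigma\ln f_i\le\ln\|f_i\|_{1+\theta}+D(\sigma^{(i)}\|\mu^{(i)})/(1+\theta)$. Summing over $i$ and applying (S7) proves (S3). ∎

### Proof of Lemma 3

All families $u=(u_i)$ below are centered, and $u_i$ stands for $u_i(X_i)$. Put

$$|u|_p=\Big(\sum_i\mathbb E|u_i|^p\Big)^{1/p},\qquad Q(u,v)=\sum_{i\ne j}\mathbb E\,u_iv_j.$$

Then $\operatorname{Var}(\sum_iu_i)=|u|_2^2+Q(u,u)$.

**Case $b\le1$.** For complex $z$ and $z'$,

$$|1+z+z'|^{3/2}\le1+\tfrac32\operatorname{Re}(z+z')+C\big(|z|^{3/2}+|z'|^2\big).$$

Indeed, the Taylor remainder at $1$ is at most $C\min(|z+z'|^2,|z+z'|^{3/2})$.

Suppose $|u|_{3/2}\le1$ and $|v|_2\le1$. By this inequality and (S3) with $\theta=1/2$, the polynomial

$$\Phi(z,\zeta)=\mathbb E\prod_i(1+zu_i+\zeta v_i)$$

is bounded by $C$ on $|z|,|\zeta|\le1$. Its $z\zeta$ coefficient is $Q(u,v)$. Cauchy's estimates and homogeneity now give

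$$|Q(u,v)|\le C|u|_{3/2}|v|_2.\tag{S8}$$

They also give, for $|v|_2\le1$ and $|\zeta|\le1/2$,

$$\big|\Phi(0,\zeta)-1-\tfrac12Q(v,v)\zeta^2\big|\le C|\zeta|^3.\tag{S9}$$

Now let $|u|_2=1$ and $T=b^{-3/8}\ge1$. Let $v_i$ be $u_i\mathbf 1\{|u_i|\le T\}$ minus its mean. Then $|v|_2\le1$, $|v_i|\le2T$ and $|u-v|_{3/2}\le2T^{-1/3}$. By (S8),

$$Q(u,u)-Q(v,v)=Q(u-v,u+v)\le Cb^{1/8}.$$

Take $\zeta=1/(2T)$ and $\theta=b^{1/8}\le1$. For $y\ge-1$, Bernoulli's inequality gives $(1+y)^{1+\theta}\le1+(1+\theta)y+\theta y^2$. Hence (S3) yields

$$\Phi(0,\zeta)\le\exp\big(b/\theta+\theta\zeta^2\big)\le1+Cb^{7/8}.$$

By (S9), $Q(v,v)\le C(b^{7/8}\zeta^{-2}+\zeta)\le Cb^{1/8}$. Therefore $Q(u,u)\le Cb^{1/8}$.

**Case $b\ge1$.** Normalize $|u|_2^2=b$. It suffices to show that $\mathbb E(\sum_iu_i)^2\le Cb^2$. We use (S3) with $\theta=1$ throughout.

Let $\psi$ be the projection onto $[-1,1]$. Since $|y-\psi(y)|\le y^2$, we have $|\mathbb E\psi(u_i)|\le\mathbb Eu_i^2$. Since $e^{2y}\le1+2y+5y^2$ on $[-1,1]$, we get $\mathbb Ee^{\pm2\psi(u_i)}\le1+7\,\mathbb Eu_i^2$. Thus $\mathbb E\exp(\pm\sum_i\psi(u_i))\le e^{5b}$, and so

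$$\mathbb E\Big(\sum_i\psi(u_i)\Big)^2\le Cb^2.$$

It remains to control the large terms. Let $G(t)=\#\{i:|u_i|>t\}$. For $s\ge1$, apply (S3) to $f_i=s^{\mathbf 1\{|u_i|>t\}}$ and use Chebyshev's inequality. This gives

$$\mathbb E\,s^{G(t)}\le\exp\Big(b+\frac{bs^2}{2t^2}\Big).$$

With $s=e$ and $t=1$, we obtain $\mathbb EG(1)^4\le Cb^4$. With $s=t\ge2$, we obtain

$$\mathbb P\big(G(t)>5b\big)\le e^{3b/2}t^{-5b}\le(2/t)^5.$$

Hence $t_*=\min\{t\ge2:G(t)\le5b\}$ satisfies $\mathbb Et_*^4\le C$.

At most $5b$ of the $|u_i|$ exceed $t_*$. Therefore

$$\sum_i|u_i-\psi(u_i)|\le t_*G(1)+\Big(5b\sum_iu_i^2\Big)^{1/2}.$$

By Cauchy–Schwarz, the right side has second moment at most $Cb^2$. ∎

### Proof of Theorem 4

Eq. (9) was proved above. For the second claim we may assume $\delta>0$, since (9) settles the case $\delta=0$. By continuity we may also assume $\rho>0$.

Condition (8) is preserved when some units are fixed and when one-unit terms are added to $V$. By Lemmas 2 and 3, every law obtained in this way with $k$ free units satisfies

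$$\operatorname{Var}\Big(\sum_iu_i\Big)\le(1+\eta_k)\sum_i\operatorname{Var}(u_i),\qquad\eta_k=C\big[(k\delta^2)^{1/8}+k\delta^2\big].\tag{S10}$$

*From variance to entropy.* Let $\nu$ be such a law, and let $\sigma>0$ be any law on the same units. Put $\lambda=1/(1+\eta_k)$, $f_i=\sigma^{(i)}/\nu^{(i)}$ and $f_{i,t}=1+t(f_i-1)$. For $t\in[0,1]$ define

$$g(t)=\ln\mathbb E_\nu\prod_if_{i,t}^\lambda.$$

Let $\nu_t\propto\nu\prod_if_{i,t}^\lambda$ and $u_i=(f_i-1)/f_{i,t}$. Applying (S10) to $\nu_t$,

$$g''(t)=\lambda^2\operatorname{Var}_{\nu_t}\Big(\sum_iu_i\Big)-\lambda\sum_i\mathbb E_{\nu_t}u_i^2\le0.$$

Since $g(0)=g'(0)=0$, we have $g(1)\le0$. The variational principle gives $D(\sigma\|\nu)\ge\lambda\sum_i\mathbb E_\sigma\ln f_i-g(1)$. Hence

$$\sum_iD(\sigma^{(i)}\|\nu^{(i)})\le(1+\eta_k)\,D(\sigma\|\nu).\tag{S11}$$

*Fixing the units one at a time.* Let $E_k$ be the average, over sets $S$ of $k$ units, of

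$$\mathbb E_\rho\,D\big(\rho(\cdot\mid X_{S^c})\,\|\,\mu(\cdot\mid X_{S^c})\big).$$

Then $E_N=D(\rho\|\mu)$ and $E_1=\mathcal E(\rho)/N$. Apply the chain rule to a uniformly chosen unit of $S$, and then (S11). This gives $E_k\le E_{k-1}+\frac{1+\eta_k}kE_k$, that is,

$$\frac{E_{k-1}}{k-1}\ge\Big(1-\frac{\eta_k}{k-1}\Big)\frac{E_k}k,\qquad2\le k\le N.$$

For $\delta\le1/C$, every ratio $\eta_k/(k-1)$ is at most $1/2$. Therefore

$$\mathcal E(\rho)\ge D(\rho\|\mu)\,\exp\Big(-4\sum_{k=2}^N\frac{\eta_k}k\Big).$$

The sum is at most $C[(N\delta^2)^{1/8}+N\delta^2]$. ∎

### Proof of Theorem 5

Let $\rho$ have a $C^1$ density with respect to $\mu$ that is bounded and bounded away from zero. Then $\rho$ and $\mu$ are admissible. Apply Lemma 1 with $\sigma=\mu$, and write $e_i=D(\rho_i\|\mu_i)$, $e_i'=D(\sigma_i\|\mu_i)$ and $\theta=m/r<1$.

The triangle inequality for $W_2$ and the Otto–Villani theorem give

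$$\mathcal T(\rho_i,\sigma_i)\le\theta\big(\sqrt{e_i}+\sqrt{e_i'}\big)^2\le\frac\theta{1-\theta}\,e_i+e_i'.$$

So (S2) gives $D(\rho\|\mu)\le\mathcal E(\rho)/(1-\theta)$. Applying LSI($r$) to each conditional law gives

$$2r\,\mathcal E(\rho)\le\int|\nabla\ln(d\rho/d\mu)|^2\,d\rho.$$

Together these prove LSI($r-m$).

For the mean-field statement, let $\nu=N^{-1}\sum_j\delta_{x_j}$ and $\xi_i=\delta_{y_i}-\delta_{x_i}$. Convexity gives $V(y)-V(x)\ge\sum_i\int\delta\mathcal F(\nu)\,d\xi_i$. Taylor's formula gives

$$V(x^{i\to y_i})-V(x)-\int\delta\mathcal F(\nu)\,d\xi_i=\frac1N\int_0^1(1-s)\iint\delta^2\mathcal F\Big(\nu+\frac sN\xi_i\Big)\,d\xi_i\,d\xi_i\,ds\le\frac M{2N}|x_i-y_i|^2.$$

This is (8) with $m=M/N$. ∎

### Proof of Theorems 1 and 2

Put $\delta=\kappa/N$, $a=\delta\sqrt{N/8}$ and $D_t=D(\rho_t\|\mu)$. Let $P_i$ be the update kernel of unit $i$, so that $\tau\dot\rho_t=\sum_i(\rho_tP_i-\rho_t)$. The kernel $P_i$ preserves the law of $X_{-i}$. By convexity and the chain rule, with $\rho_i=\rho_t(\cdot\mid X_{-i})$,

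$$\tau\dot D_t\le\sum_i\big[D(\rho_tP_i\|\mu)-D_t\big]=-\mathcal E(\rho_t)+\sum_i\mathbb E\,D(\rho_iP_i\|\mu_i).\tag{S12}$$

*Theorem 2.* For the heat-bath rule the last sum vanishes. Theorem 4 then gives $\tau\dot D_t\le-D_t/A$. Linearizing $D(\rho\|\mu)\le A\mathcal E(\rho)$ at $\rho=\mu$ gives

$$\operatorname{Var}_\mu(g)\le A\sum_i\mathbb E\operatorname{Var}_{\mu_i}(g)$$

for every function $g$. The sum on the right is $\tau$ times the Dirichlet form, so the relaxation time is at most $A\tau$.

*Eq. (6).* For the gradient rule, (10) shows that the update law is proportional to $\mu_ie^{R}$ with $0\le R\le\delta$. Its divergence from $\mu_i$ equals $\int_0^1s\operatorname{Var}_s(R)\,ds\le\delta^2/8$, where $\operatorname{Var}_s$ refers to the law proportional to $\mu_ie^{sR}$. By convexity, the last sum in (S12) is at most $N\delta^2/8=a^2$ for either rule.

Let $y=\sqrt{D_t}$. Whenever $y>2a$, Eqs. (9) and (S12) give

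$$2\tau y\dot y\le-(y-a)^2+a^2=-y(y-2a).$$

Thus $(y-2a)_+$ decays at rate at least $1/(2\tau)$. Since $2a=\kappa/\sqrt{2N}$, this proves (6).

*Forgetting.* By (6) and Pinsker's inequality, two initial configurations give laws at total variation distance at most $\sqrt{2K}\,e^{-t/(2\tau)}+\kappa/\sqrt N$. This is at most $1/2$ when $t=\tau\ln(32K)$ and $N\ge16\kappa^2$. The maximal distance over pairs of initial configurations is submultiplicative in time, which gives the bound $2^{-j}$.

*Eq. (7).* Let $\beta$ have law $w^*$. Fix a primitive $\alpha$ and a vector $\xi\ge0$ of total mass $1-1/N$. By (4) and convexity,

$$\mathbb EF\Big(\xi+\frac{e_\beta}N\Big)\le F\Big(\xi+\frac{e_\alpha}N\Big)+\nabla F\Big(\xi+\frac{e_\alpha}N\Big)^{\!\top}\frac{w^*-e_\alpha}N+\frac L{N^2}\le F\Big(\xi+\frac{w^*}N\Big)+\frac L{N^2}.$$

Applying this to one unit at a time gives $\mathbb EF(w(X))\le F(w^*)+L/N$ for $X\sim(w^*)^{\otimes N}$. The variational principle then yields

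$$-\ln Z\le\frac N\varepsilon\Big(J(w^*)+\frac LN\Big).$$

Jensen's inequality and subadditivity of entropy give $\mathbb E_{\rho_t}V-h(\rho_t)\ge\frac N\varepsilon J(\bar w_t)$. Hence

$$J(\bar w_t)-J(w^*)\le\frac\varepsilon ND_t+\frac LN.$$

By (6), $D_t\le2Ke^{-t/\tau}+\kappa^2/N$, and (7) follows. ∎

### Proof of Theorem 3

Split the primitives into two groups of size $d$, with signs $s_\alpha=\pm1$. Let $\mathbf m=Nw(x)$ be the vector of counts. Let $k$ be the number of units in the positive group, and put $S=\sum_\alpha s_\alpha m_\alpha=2k-N$.

If $\Delta$ is the difference of two count vectors, then integrality bounds the corresponding change in $S$:

$$|\Delta S|\le\|\Delta\|_1\le|\Delta|^2.\tag{S13}$$

This inequality allows a convex function to take the values of a double well at the attainable weights. The hypothesis $\kappa\le N\le\kappa^2/C$ implies $\kappa\ge C$, so we may assume that $\kappa$ is large.

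**Item 1.** Let $d=\lceil\kappa\rceil$ and $\gamma=\kappa/(2N)$. At each count vector $\mathbf m$, prescribe the value $\frac\gamma2|\mathbf m|^2-\frac\gamma4|S|$ and the gradient $\gamma\mathbf m$. By (S13), the left side of (S1) is at least $\frac\gamma4|\Delta|^2$. So (S1) holds with $\Lambda=2\gamma$.

Let $\tilde V$ be an interpolant, and set $F(w)=\frac\varepsilon N\tilde V(Nw)$. Then $F$ is convex, and its gradient has Lipschitz constant at most $2\gamma\varepsilon N=L$.

*The stationary law of $k$.* Put $f(j)=e^{-\gamma j^2/2}/j!$, and let $Z_d$ be the $d$-fold convolution of $f$. Under $\mu$, the law of $k$ is

$$p(k)\propto Z_d(k)\,Z_d(N-k)\,e^{\gamma|2k-N|/4}.$$

It is symmetric under $k\mapsto N-k$.

Let $m_1$ have the law $P(j)\propto f(j)Z_{d-1}(k-j)$ on $0\le j\le k$. Its mean is $k/d$. With $q(k)=\mathbb Ee^{-\gamma m_1}$, symmetry among the $d$ factors gives

$$(k+1)\,Z_d(k+1)=d\,e^{-\gamma/2}\,q(k)\,Z_d(k).$$

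We claim that

$$e^{-\gamma k/d}\le q(k)\le e^{-(1-e^{-\gamma})k/d}.\tag{S14}$$

The lower bound is Jensen's inequality. The upper bound is a known Poisson comparison [27], which we verify directly. The sequence $Z_{d-1}$ is log-concave, being a convolution of log-concave sequences. Hence $\varrho(j)=(j+1)P(j+1)/P(j)$ is nonincreasing in $j$. For $0<z\le1$ the function $z^j$ is also nonincreasing in $j$, so Chebyshev's association inequality gives

$$\frac d{dz}\mathbb Ez^{m_1}=\mathbb E\big[\varrho(m_1)z^{m_1}\big]\ge\mathbb E\varrho(m_1)\,\mathbb Ez^{m_1}=\frac kd\,\mathbb Ez^{m_1}.$$

Integrating the logarithmic derivative from $e^{-\gamma}$ to $1$ proves (S14).

*The barrier.* Let $N/2\le k\le3N/4$ and $j=2k+1-N$. Using (S14) and $d\ge2\gamma N$,

$$\ln\frac{p(k+1)}{p(k)}=\frac\gamma2+\ln\frac{N-k}{k+1}+\ln\frac{q(k)}{q(N-k-1)}\ge\frac\gamma2-\frac{4j}N-\frac{\gamma j}d-\frac{\gamma^2N}{4d}\ge\frac{3\gamma}8-\frac{9j}{2N}.$$

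This is at least $\gamma/8$ when $j\le\kappa/36$.

Let $\ell=\lfloor\kappa/160\rfloor$. For large $\kappa$ it follows that $p(k+\ell)\ge e^{\gamma\ell/8}p(k)$ whenever $N/2\le k\le N/2+\ell$. By symmetry,

$$\mu\big(|k-N/2|\le\ell\big)\le\vartheta:=2e^{-\gamma\ell/8}.$$

Let $g$ be the projection of $k-N/2$ onto $[-(\ell-1),\ell-1]$. It has mean zero, so $\operatorname{Var}_\mu(g)\ge(\ell-1)^2(1-\vartheta)$. Each conditional variance $\operatorname{Var}_{\mu_i}(g)$ is at most $1/4$, and it vanishes when $|k-N/2|>\ell$. The relaxation time is therefore at least

$$\tau\,\frac{4(\ell-1)^2(1-\vartheta)}{N\vartheta}\ge\tau e^{c_0\kappa^2/N},$$

provided $\kappa^2/N\ge C$.

**Item 2.** Let $d=8N$ and $\gamma=\kappa/(12N)$. At each point $(\mathbf m,S)\in\mathbb R^{n+1}$, prescribe the value $\frac\gamma2|\mathbf m|^2-\frac\gamma8|S|$ and the gradient $(\gamma\mathbf m,-\frac\gamma8\operatorname{sgn}S)$. By (S13), the left side of (S1) is at least $\frac\gamma4|\Delta|^2$. The squared difference of two gradients is at most $2\gamma^2|\Delta|^2$. So (S1) holds with $\Lambda=4\gamma$.

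Let $\tilde V$ be an interpolant, and set $F(w)=\frac\varepsilon N\tilde V(Nw,N\sum_\alpha s_\alpha w_\alpha)$. A move of size $s$ in (4) displaces the argument of $\tilde V$ by a vector of squared length at most $6N^2s^2$. Hence (4) holds with constant $12\gamma\varepsilon N=L$.

The gradient rule draws $\alpha$ with probability proportional to $\exp(-\gamma m_\alpha+\frac\gamma8s_\alpha\operatorname{sgn}S)$. The sum of $e^{-\gamma m_\alpha}$ is at most $d$ over the negative group. By Jensen's inequality, it is at least $de^{-\gamma/8}$ over the positive group. So whenever $S>0$, the positive group is drawn with odds at least $e^{\gamma/8}$, and thus with probability $p_+\ge\frac12+\frac\gamma{40}$.

Put $y=k-N/2$, $\theta=\gamma/80$ and $\phi=e^{-\theta y}$. Let $\mathcal L$ be the generator of the chain. For $y>0$,

$$\tau\mathcal L\phi=\phi\big[(N-k)p_+(e^{-\theta}-1)+k(1-p_+)(e^\theta-1)\big]\le\theta\phi\,\big(k-Np_++\theta N\big)\le\theta e^{-\theta y}(y-\theta N)\le e^{-\theta^2N}.$$

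Start from a configuration with $k=N$, and stop when $y\le0$, where $\phi\ge1$. By Dynkin's formula, the probability of stopping by time $t$ is at most

$$e^{-\theta N/2}+\frac t\tau\,e^{-\theta^2N}.$$

For $t\le\tau e^{\theta^2N/2}$ this is at most $2e^{-\theta^2N/2}$, which is below $0.05$ when $\kappa^2/N\ge C$.

By symmetry, the chain started from $k=0$ keeps $S<0$ over the same period with probability at least $0.95$. The two laws therefore stay at total variation distance at least $0.9$. Since $\theta^2N=\kappa^2/(960^2N)$, item 2 follows. ∎
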